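# Communication Limits of Distributed Linear Discriminant Analysis When Classes Are Stored Apart

Claude

*Autonomous unpublished manuscript*

**Abstract:** Distributed linear discriminant analysis (LDA) can match the centralized accuracy by transmitting a few vectors, provided that both classes are split evenly across the machines. We determine how far the even split can be relaxed. We consider two $p$-dimensional normal classes of comparable sizes, with an unknown well-conditioned covariance matrix, a mean difference of order one, and a midpoint of norm at most $R$. The $n$ observations lie on $k$ machines of equal size, where $kp/n$ is at most a constant less than one. Each machine sends $B$ bits and receives $T$ bits. When every machine holds only one class, the minimax excess risk has order
$$\min\Big\{1,\ \frac pn\Big(1+\min\Big\{R^2,\frac pT,\frac{p^2}B\Big\}\Big)\Big\}.$$
Thus, one bit received is worth $p$ bits sent. For an arbitrary allocation of the classes, we give a necessary and sufficient condition for relative efficiency one, and we find the minimax rate when $k$ is bounded. The lower bound allows any number of rounds. The upper bounds use at most two rounds and shared randomness. They require $B\ge C_0p\log p$, with $n$ and $R$ polynomial in $p$, and place no limit on computation.

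*Key words and phrases:* Correlated sampling, distributed learning, linear discriminant analysis, minimax lower bound, relative efficiency.

## 1. Introduction

Data held by separate institutions are seldom a random partition of one sample. In a case-control study, for example, the cases may be recorded by clinics and the controls by a population registry. Federated learning with one class per site has accordingly received attention (Yu et al., 2020; Moleri et al., 2026). Minimax theory under communication constraints has concentrated on identically distributed machines, with results for normal means (Garg, Ma, and Nguyen, 2014), regression (Duchi et al., 2014), and general parametric families (Barnes, Han, and Özgür, 2020).

For linear discriminant analysis (LDA), the allocation of the classes is irrelevant if the machines transmit $p$-by-$p$ scatter matrices. Cheaper methods exist for sparse models (Tian and Gu, 2017; Chen and Sun, 2022). Without sparsity, Li and Zhao (2022) proposed two estimators that transmit only vectors. Their one-shot estimator has asymptotic relative efficiency one when $k=o(n/p)$. Their two-round estimator broadcasts the global means, and also covers $kp/n\to c<1$ when the priors are equal. Both theorems assume that each class is split evenly, and the authors remark that class counts of the same order can be handled as well. This leaves open whether any method can dispense with this assumption, and whether a broadcast of length $p$ is ever necessary.

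We answer both questions in the normal model with $kp/n$ at most a constant less than one. Let $h$ be the total number of observations that belong to the smaller class on their own machine, and let $R$ bound the norm of the midpoint of the class means. Suppose that each machine sends $B$ bits and receives $T$ bits, and that $p/n\to0$. Under conditions (C1) and (C2) in Section 3, which include $B\ge C_0p\log p$, relative efficiency one is attainable if and only if
$$\frac hp+\frac{n(B+pT)}{p^3}+\frac{n}{pR^2}\to\infty. \tag{1.1}$$
We also obtain the minimax excess risk, up to constants, when $h=O(p)$ or $k$ is bounded.

To illustrate, suppose that the classes are stored apart and that $R=\sqrt p$, which allows the means to have coordinates of order one. A one-shot method with $B\asymp p\log p$ then needs $n\gg p^2/\log p$, whereas $n\gg p$ suffices under an even split. Moreover, if $B=o(p^2)$, the centralized rate $p/n$ requires $T$ to be at least of order $p$.

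The difficulty is that a machine holding one class does not know the vector to which its precision matrix should be applied. The closest earlier lower bound known to us is that of Arjevani and Shamir (2015), for one-round minimization of worst-case quadratic functions. There, one machine holds a matrix, another knows which column matters, and order $p^2$ bits are needed. Here, all machines sample the same covariance matrix, and far fewer bits can suffice. Our estimator exploits this by letting the machines agree, with little or no feedback, on an origin close to both class means.

The proofs draw on several known ideas. The lower bound combines the van Trees inequality (Gill and Levit, 1995), the quantized-score method of Barnes, Han, and Özgür (2020), and a change of measure in the manner of Russo and Zou (2016). The origins come from random ball partitions (Charikar et al., 1998) and from sampling followed by hashing (Braverman and Rao, 2011; Li and Anantharam, 2021). Related partitions underlie replicable mean estimation, where a sample size of order $p^2$ also appears (Hopkins et al., 2024). Transmitting a difference through linear hashes is due to Körner and Marton (1979). To our knowledge, the estimator, the criterion (1.1), and the trade-off between $B$ and $T$ are new.

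Section 2 describes the model and the estimators. Section 3 states the results, Section 4 gives examples, and Section 5 discusses the remaining questions. All proofs are in the Supplementary Material that follows Section 5.

We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix, $\|\cdot\|_F$ for the Frobenius norm, and $\langle Q,S\rangle=\mathrm{tr}(Q^\top S)$. Mutual information $I(\cdot\,;\cdot)$ uses natural logarithms, and $E(X;\Omega)$ means $E(X1_\Omega)$. Positive constants $c$ and $C$ may change between lines, and depend only on the fixed constants in (C1) and (C2). We write $a\asymp b$ if $a/b$ is bounded away from zero and infinity. Throughout, $p$ is sufficiently large.

## 2. Distributed LDA under an Arbitrary Allocation

### 2.1 Model and communication protocols

The two classes are $N_p(\mu_1,\Sigma)$ and $N_p(\mu_2,\Sigma)$, with known priors $\pi_1$ and $\pi_2$. Put
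$$\mu_a=\frac{\mu_1+\mu_2}2,\quad \mu_d=\mu_1-\mu_2,\quad \Theta=\Sigma^{-1},\quad \beta=\Theta\mu_d,\quad \tau=\log\frac{\pi_2}{\pi_1}.$$
Fisher's rule is $\psi^*(H)=1\{(H-\mu_a)^\top\beta>\tau\}$, where the value one indicates class 1. Its accuracy $A_{cen}$ is the limiting accuracy of centralized LDA in Li and Zhao (2022). For any rule $\psi$ with accuracy $A(\psi)$, the relative efficiency is $A(\psi)/A_{cen}$, and the excess risk is $\mathcal E_\theta(\psi)=A_{cen}-A(\psi)$. The parameter $\theta=(\mu_1,\mu_2,\Sigma)$ ranges over
$$\mathcal G=\{\theta:\ \kappa^{-1}I\preceq\Sigma\preceq\kappa I,\ \ \kappa^{-1}\le\|\mu_d\|\le\kappa,\ \ \|\mu_a\|\le R\}.$$

The training observations are independent. Machine $l$ holds $n_{jl}\ge0$ observations from class $j$, where $n_{1l}+n_{2l}=m=n/k$. These counts are fixed and known. Let
$$n_j=\sum_{l=1}^k n_{jl},\qquad h_l=\min(n_{1l},n_{2l}),\qquad h=\sum_{l=1}^kh_l .$$

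**Definition 1.** In a $(B,T)$-protocol, the machines exchange messages of predetermined lengths with a hub, over any finite number of rounds. Each machine sends at most $B$ bits and receives at most $T$ bits in total. The hub has no data, and may send different messages to different machines. All parties share a random seed that is independent of the data. At the end, the hub outputs a rule $\hat\psi$, which need not be linear.

One-shot protocols are those with $T=0$. The minimax excess risk is
$$\mathcal E^*(B,T)=\inf_{(B,T)\text{-protocols}}\ \sup_{\theta\in\mathcal G}E\,\mathcal E_\theta(\hat\psi).$$

### 2.2 Distributed LDA with common origins

Let $\hat\mu_j^{(l)}$ be the local class means, and let $\hat\mu_a$ and $\hat\mu_d$ be formed from the global class means. The within-class scatter matrix $W_l$ of machine $l$ is Wishart with $\nu_l\in\{m-1,m-2\}$ degrees of freedom. We use the classical unbiased estimator $\hat\Theta_l=(\nu_l-p-1)W_l^{-1}$. Our rules have the form
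$$\hat\psi(H)=1\{(H-\hat\mu_a)^\top\hat\beta>\tau\}. \tag{2.1}$$

Let $x_l$ be the mean of all observations on machine $l$, rounded to $n^{-1}\mathbb Z^p$. Omitting terms with $n_{jl}=0$, define
$$a_l=\frac{n_{1l}}{n_1}-\frac{n_{2l}}{n_2},\qquad u_l=\frac{n_{1l}}{n_1}(\hat\mu_1^{(l)}-x_l)-\frac{n_{2l}}{n_2}(\hat\mu_2^{(l)}-x_l).$$
Then $\sum_la_l=0$ and $\hat\mu_d=\sum_l(u_l+a_lx_l)$. Under an even split, every $a_l$ vanishes. Otherwise, applying $\hat\Theta_l$ to the long vector $x_l$ magnifies the error in $\hat\Theta_l$.

We shorten this vector by changing the origin. Given points $z_{ll'}=z_{l'l}$, let
$$F_l=u_l+\frac1k\sum_{l'=1}^k(a_l-a_{l'})(x_l-z_{ll'}),\qquad \hat\beta=\sum_{l=1}^k\hat\Theta_lF_l. \tag{2.2}$$
By symmetry, $\sum_lF_l=\hat\mu_d$ for every choice of the origins. Equivalently,
$$\hat\beta=\sum_l\hat\Theta_lu_l+\frac1k\sum_{l,l'}a_lD_{ll'},\qquad D_{ll'}=\hat\Theta_l(x_l-z_{ll'})-\hat\Theta_{l'}(x_{l'}-z_{ll'}). \tag{2.3}$$

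If all origins equal one point known to every machine, machine $l$ simply sends $\hat\Theta_lF_l$. Without feedback, we obtain origins from the shared seed. Consider a Poisson process of unit intensity on $\mathbb R^p\times(0,\infty)$, with the last coordinate regarded as time. Let $z(x,\rho)$ be the location of the earliest point within distance $\rho$ of $x$. Machines with nearby values of $x$ often select the same point. They cannot tell when this happens, but the hub can, and it averages over the agreements.

**Algorithm 1. One-Shot LDA with Sampled Origins**

*Input:* A radius $r$, an integer $s$, and $s$ independent shared copies $z_1,\dots,z_s$ of the map $z$. Set $\rho=4r\sqrt p$ and $\eta=\rho/\sqrt m$.

1. Machine $l$ computes $\eta^{-1}\hat\Theta_l\{x_l-z_i(x_l,\rho)\}$ for $i\le s$. It rounds each coordinate to an adjacent integer, independently and without bias, to obtain $N_{li}\in\mathbb Z^p$.
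2. It sends an $O(p)$-bit linear hash of each $N_{li}$, specified in Lemma 4. It also sends $x_l$, its class means, and $\hat\Theta_lu_l$, rounded to $n^{-1}\mathbb Z^p$.
3. The hub computes $\mathcal I_{ll'}=\{i:z_i(x_l,\rho)=z_i(x_{l'},\rho)\}$, and decodes $N_{li}-N_{l'i}$ for $i\in\mathcal I_{ll'}$.
4. The hub replaces $D_{ll'}$ in (2.3) by the average of $\eta(N_{li}-N_{l'i})$ over $\mathcal I_{ll'}$, and returns (2.1).

Apart from rounding, this is (2.2) with $z_{ll'}$ equal to the average of $z_i(x_l,\rho)$ over $\mathcal I_{ll'}$.

## 3. Theoretical Properties

### 3.1 Agreement on an origin

We use the following conditions.

**(C1)** The constants $\kappa>1$, $\pi_1\in(0,1)$, and $c_0\in(0,1/2)$ are fixed. In addition, $\min(n_1,n_2)\ge c_0n$, $kp/n\le1-c_0$, and $R\ge1$.

**(C2)** We have $\max(n,R)\le p^{\alpha}$ for a fixed $\alpha$, and $B\ge C_0p\log p$, where $C_0$ is a sufficiently large constant depending on $\kappa$, $c_0$, and $\alpha$.

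Condition (C1) requires comparable class totals, but allows any allocation. Condition (C2) lets a machine send a few vectors with negligible rounding error. It is needed only for the upper bounds.

**Proposition 1.** *Let $x_1,\dots,x_k$ be fixed points with pairwise distances at most $r$, and let $s,t\in\{1,\dots,p\}$.*

*(i) The origins in Algorithm 1 satisfy*
$$P(|\mathcal I_{ll'}|<s/2)\le e^{-s/50},\qquad E\big(\|x_l-z_{ll'}\|^2;\ |\mathcal I_{ll'}|\ge s/2\big)\le 33r^2p/s.$$

*(ii) A hub that knows $x_1$ can choose a point $z$ and broadcast $6t$ bits so that the following holds with probability at least $1-3ke^{-t}$. Every machine $l$ recovers $z$ from the broadcast, the seed, and $x_l$, and $\|x_l-z\|^2\le5r^2p/t$.*

Thus, $s$ uploaded vectors and order $s$ downloaded bits yield origins of the same quality.

### 3.2 Minimax risk and relative efficiency

Define $L=T+B/p$ and
$$\Lambda_0=1+\frac hp+\frac{nL}{p^2}+\frac n{pR^2},\qquad \Lambda=\Big(1+\frac hp\Big)\Big(1+\frac{nL}{p^2}\Big)+\frac n{pR^2}.$$
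Note that $\Lambda=\Lambda_0+hnL/p^3$ and $\Lambda_0\le\Lambda\le\Lambda_0^2$.

**Theorem 1.** *Under (C1), for every allocation, every $B\ge p$, and every $T\ge0$,*
$$\mathcal E^*(B,T)\ge c\Big(\frac pn+\frac1\Lambda\Big).$$

Theorem 1 holds for every fixed $\kappa>1$, so the obstruction is present even for nearly spherical classes. The next theorem gives the upper bounds.

**Theorem 2.** *Under (C1) and (C2), for every allocation and every $T\ge0$,*
$$\mathcal E^*(B,T)\le C\Big(\frac pn+\frac1{\Lambda_0}\Big).$$
*If $k\le k_0$, then $\Lambda_0$ can be replaced by $\Lambda$, with $C$ depending also on $k_0$. Both bounds are attained with at most two rounds and one broadcast, and by one-shot protocols when $T=0$.*

**Corollary 1.** *Suppose that (C1) and (C2) hold and $p\to\infty$.*

*(i) Let $p/n\to0$. There exist $(B,T)$-protocols whose relative efficiency tends to one in probability, uniformly over $\mathcal G$, if and only if (1.1) holds.*

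*(ii) We have $\mathcal E^*(B,T)\asymp p/n+1/\Lambda$ in each of the following cases: $k=O(1)$; $h=O(p)$; $h\asymp n$; or $nL=O(p^2)$. In particular, if $h=O(p)$, then*
$$\mathcal E^*(B,T)\asymp\min\Big\{1,\ \frac pn\Big(1+\min\Big\{R^2,\frac pT,\frac{p^2}B\Big\}\Big)\Big\}, \tag{3.1}$$
*where $p/0=\infty$.*

The three terms in (1.1) correspond to three methods. The machines can compare the classes locally, construct a common origin, or use the original origin if it is close enough to the data. When all three terms stay bounded, no protocol is uniformly efficient, however many rounds it uses.

## 4. Examples

We assume (C1) and (C2), and take $R\ge\sqrt p$.

**Example 1.** (Even split) Here $h\ge c_0n$, so a one-shot protocol attains the rate $p/n$ for any fixed priors and any $kp/n\le1-c_0$. This uses only the classical bias correction in $\hat\Theta_l$ and the global midpoint. In the setting of Li and Zhao (2022), a second round therefore does not improve the rate.

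**Example 2.** (Cases and controls stored apart) Here $h=0$, and
$$\mathcal E^*(B,T)\asymp\min\Big\{1,\ \frac pn+\frac{p^3}{n(B+pT)}\Big\},$$
whatever the number of machines. For instance, let $k=2$ and $n\asymp p^{3/2}$. A one-shot protocol can be efficient exactly when $B\gg p^{3/2}$. If instead $B\asymp p\log p$, efficiency is attainable exactly when $T\gg\sqrt p$. For any $B=o(p^2)$, the rate $p/n$ requires $T\ge cp$. A broadcast with the length of a mean vector, as in the two-round estimator, is then necessary up to numerical precision.

**Example 3.** (Arbitrary imbalance) Let $T=0$, $B\asymp p\log p$, and $n=O(p^2/\log p)$. Then $\mathcal E^*(B,0)\asymp p/(p+h)$ for every allocation. The effective sample size is $\sum_l\min(n_{1l},n_{2l})$, and the surplus observations of the larger local class do not improve the rate.

## 5. Discussion

Under (C1) and (C2), we have characterized the allocations and communication budgets for which distributed LDA can be fully efficient. Three questions remain. First, when $k$, $h/p$, and $nL/p^2$ all diverge, our two bounds can differ in order, although they give the same efficiency criterion. Second, direct implementations of the Poisson search and the hash decoding take time exponential in $p$, and we have not studied efficient versions or the removal of the shared seed. Third, we have not treated machines with fewer than $p$ observations.

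## Supplementary Material

### S1. Two lemmas on the excess risk

Let $\delta^2=\mu_d^\top\Theta\mu_d\in[\kappa^{-3},\kappa^3]$ and $f(x)=x^\top\beta-\tau$. Let $Z\sim N_p(0,\Sigma)$ have density $\phi_\Sigma$. Direct calculation gives
$$\pi_1\phi_\Sigma(x-\mu_d/2)-\pi_2\phi_\Sigma(x+\mu_d/2)=\omega\,\phi_\Sigma(x)\sinh\{f(x)/2\},$$
where $\omega=2\sqrt{\pi_1\pi_2}\,e^{-\delta^2/8}\asymp1$. Hence, for every rule $\psi$,
$$\mathcal E_\theta(\psi)=\omega\,E\big[\,|\sinh\{f(Z)/2\}|;\ \psi(\mu_a+Z)\ne\psi^*(\mu_a+Z)\big]. \tag{S1}$$
Comparisons like the next two are familiar in minimax LDA (Cai and Zhang, 2019). We prove the versions that we need.

**Lemma 1.** *For $\theta\in\mathcal G$, the rule (2.1) satisfies $\mathcal E_\theta(\hat\psi)\le C(\|\hat\beta-\beta\|^2+\|\hat\mu_a-\mu_a\|^2)$.*

*Proof.* Fix the estimates, and put $\varepsilon=\|\hat\beta-\beta\|+\|\hat\mu_a-\mu_a\|$. Because the excess risk is at most one, we may assume that $\varepsilon$ is below a small constant. Regress $Z^\top(\hat\beta-\beta)$ on $Z^\top\beta$. The estimated discriminant then equals $(1+b)f(Z)+g$, where $|b|\le C\varepsilon\le1/2$, $g$ is independent of $f(Z)$, and $Eg^2\le C\varepsilon^2$. The rules can disagree only if $|f(Z)|\le2|g|$. The density of $f(Z)$ at $y$, multiplied by $|\sinh(y/2)|$, is at most $C|y|$. Thus, (S1) is at most $CEg^2$. ∎

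**Lemma 2.** *Let $\theta,\theta'\in\mathcal G$ have the same means, with $\Theta'=\Theta+we^\top+ew^\top$. Suppose that $\|e\|=1$ and that $w$ is orthogonal to $e$ and $\mu_d$. Then, for every rule $\psi$,*
$$\mathcal E_\theta(\psi)+\mathcal E_{\theta'}(\psi)\ge c(e^\top\mu_d)^2\|w\|^2.$$

*Proof.* Put $\Delta=|e^\top\mu_d|\,\|w\|$, and assume that $\Delta>0$. We have $\|w\|=\|\Theta'-\Theta\|\le\kappa$, so $\Delta\le\kappa^2$. Also, $\beta'-\beta=\Delta u$ for a unit vector $u=\pm w/\|w\|$. Consider
$$U=\{x:\ 1\le u^\top x\le2,\ \ -2\Delta/3\le f(x)\le-\Delta/3,\ \ |e^\top x|\le C_1\}.$$
On $U$, the discriminant under $\theta$ is at most $-\Delta/3$, and that under $\theta'$ is at least $\Delta/3$. At each point of $\mu_a+U$, therefore, $\psi$ disagrees with one of the two Bayes rules.

The matrix $\Theta^{-1}\Theta'$ has at most two eigenvalues different from one, and both are at least $\kappa^{-2}$. Consequently,
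$$\frac{\phi_{\Sigma'}(x)}{\phi_\Sigma(x)}=\Big(\frac{\det\Theta'}{\det\Theta}\Big)^{1/2}\exp\{-(w^\top x)(e^\top x)\}\ge c\qquad(x\in U).$$
By (S1), the sum of the two risks is at least $c\Delta P(Z\in U)$.

Since $u\perp\mu_d$ and $\beta^\top\mu_d=\delta^2$, the covariance matrix of $(u^\top Z,\beta^\top Z)$ has eigenvalues of order one. The first two constraints in $U$ thus have probability at least $c\Delta$. Given any values of this pair that satisfy them, $e^\top Z$ is normal with bounded mean and variance. Taking $C_1$ large gives $P(Z\in U)\ge c\Delta$. ∎

### S2. Proof of Theorem 1

We bound a Bayes risk, so we may fix the seed and assume that the protocol is deterministic.

**Step 1: the prior.** Let $\mu_d\sim N_p(0,I/p)$, $\mu_a\sim N_p(0,R^2I/(2p))$, and $\Theta=I+W$ be independent. The symmetric matrix $W$ has density proportional to
$$\exp(-bp\|W\|_F^2/2)\,\chi(W)^2,\qquad \chi(W)=(\varepsilon_0-\|W\|)_+,\quad \varepsilon_0=1-\kappa^{-1}.$$
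The spectrum of $\Theta$ then lies in $[\kappa^{-1},\kappa]$. Let $E_0$ denote expectation under the Gaussian law obtained by omitting $\chi^2$. Since $E_0\|W\|\le C/\sqrt b$, we can fix $b$ so that $E_0\chi^2\ge\varepsilon_0^2/8$. The function $\chi$ is bounded and 1-Lipschitz. Hence, the Fisher information of this prior in any symmetric direction $Q$ with $\|Q\|_F^2=2$ satisfies
$$\frac{E_0\{-bp\langle W,Q\rangle\chi+2\partial_Q\chi\}^2}{E_0\chi^2}\le Cp. \tag{S2}$$

**Step 2: the minority observations.** Let $j(l)$ be the larger class on machine $l$, with ties broken arbitrarily. For each of the $h$ observations outside these classes, draw independently
$$\zeta_i\sim N_p\big(\mu_d,(2\kappa)^{-1}I\big).$$
Generate that observation from $N_p(\mu_{j(l)}\mp\zeta_i,\ \Sigma-(2\kappa)^{-1}I)$, using the minus sign if $j(l)=1$. Given $\theta$, the data have their original law. Given $(\theta,\zeta)$, the machines are independent, and the law of the data on machine $l$ depends only on
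$$V_l=(\Theta,\zeta,\mu_{j(l)}).$$

Put $v=\mu_d-E(\mu_d\mid\zeta)$. Then $v$ is independent of $(\zeta,\mu_a,\Theta)$, and
$$v\sim N_p(0,\sigma^2I/p),\qquad \sigma^2=\frac p{p+2\kappa h}.$$
The direction $e=v/\|v\|$ is uniform on the sphere. By symmetry, $e^\top\mu_d\ge\|v\|$ with probability at least $1/2$. Concentration of Gaussian norms shows that
$$\Omega_0=\{\kappa^{-1}\le\|\mu_d\|\le\kappa,\ \ \|\mu_a\|\le R,\ \ e^\top\mu_d\ge\sigma/2\}$$
has probability at least $1/3$. On this event, $\theta\in\mathcal G$.

**Step 3: the score of the transcript.** Condition on $(\theta,\zeta)$. The centered observations on machine $l$ are independent vectors $y_i\sim N_p(0,\Sigma_i)$, where $\Sigma_i$ is $\Sigma$ or $\Sigma-(2\kappa)^{-1}I$. When $\Theta$ moves in a symmetric direction $Q$, the derivative of $\Sigma_i$ is $-\Sigma Q\Sigma$. The local score is therefore $-\langle Q,S_l\rangle/2$, where
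$$S_l=\sum_{i=1}^m(g_ig_i^\top-Eg_ig_i^\top),\qquad g_i=\Sigma\Sigma_i^{-1}y_i.$$
Each $g_i$ is centered normal with covariance at most $2\kappa I$. The Gaussian moment generating function gives
$$\log E\exp\langle Q,S_l\rangle\le Cm\|Q\|_F^2\qquad(\|Q\|\le c). \tag{S3}$$
Chernoff's bound over a $1/4$-net of the sphere then gives $P\{\|S_l\|^2>C(mt+t^2)\}\le \exp(-t)$ for $t\ge p$. Integrating and using $m\ge p$, we find a constant $C_2$ such that
$$E(\|S_l\|^2-C_2mp)_+\le Cm. \tag{S4}$$

Let $M_l$ consist of all bits sent or received by machine $l$, and let $M=(M_1,\dots,M_k)$. Let $\mathcal X_l(M_l)$ be the set of local data sets that produce the outgoing messages in $M_l$ when given its incoming messages. Any possible value of $M$ occurs exactly on the product set $\prod_l\mathcal X_l(M_l)$. Thus, the machines remain independent given $M$, and
$$G_l:=E(S_l\mid M,\theta,\zeta)$$
is the conditional mean of $S_l$ over $\mathcal X_l(M_l)$. In particular, $G_l$ is a function of $(M_l,V_l)$ alone.

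The score of $M$ is $-\sum_l\langle Q,G_l\rangle/2$. Its summands are orthogonal, because conditional independence gives, for $l\ne l'$,
$$E\{\langle Q,G_l\rangle\langle Q,G_{l'}\rangle\}=E\{\langle Q,S_l\rangle\langle Q,S_{l'}\rangle\}=0. \tag{S5}$$

**Step 4: information in the hidden direction.** The next lemma separates the effects of $B$ and $T$. Its expectation includes the prior.

**Lemma 3.** *For every $l$, $E\|G_le\|^2\le Cm(L+p\sigma^2/R^2)$.*

*Proof.* Jensen's inequality and (S4) give
$$E(\|G_l\|^2-C_2mp)_+\le Cm,\qquad E\|G_l\|^2\le Cmp. \tag{S6}$$

We next bound the Frobenius norm. Let $\exp(-\ell)$ be the probability of the set $\mathcal X_l(M_l)$ under the local data law given $V_l$. By Jensen's inequality and (S3),
$$\langle Q,G_l\rangle\le\ell+Cm\|Q\|_F^2\qquad(\|Q\|\le c).$$
Choose $Q=c'G_l/(m+\|G_l\|)$, with $c'$ sufficiently small. This yields $\|G_l\|_F^2\le C(m+\|G_l\|)\ell$.

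Given $(\theta,\zeta)$, each value of $M_l$ has probability at most the corresponding $\exp(-\ell)$, and there are at most $2^{B+T}$ values. Hence, $P\{\ell>(B+T)\log2+t\}\le \exp(-t)$, and $E\ell^2\le C(B+T)^2$. The Cauchy–Schwarz inequality, (S6), and $p\le m$ give
$$E\|G_l\|_F^2\le Cm(B+T). \tag{S7}$$

We now bound the dependence between $G_l$ and $e$. Given $(\Theta,\zeta)$, observing $\mu_{j(l)}$ is equivalent to observing $\mu_a\pm v/2$. Therefore,
$$I(v;V_l)=\frac p2\log\Big(1+\frac{\sigma^2}{2R^2}\Big)\le\frac{p\sigma^2}{4R^2}.$$
Given $V_l$, the local data are independent of $v$. Moreover, $M_l$ is determined by these data and at most $T$ incoming bits. It follows that
$$I(e;G_l)\le I(v;V_l,M_l)\le T\log2+\frac{p\sigma^2}{4R^2}. \tag{S8}$$

Finally, put $Y=(\|G_le\|-\|G_l\|_F/\sqrt p)_+/\|G_l\|\in[0,1]$, with $Y=0$ if $G_l=0$. If $e$ and $G_l$ were independent, concentration of 1-Lipschitz functions on the sphere would give $E\exp(cpY^2)\le2$. The Donsker–Varadhan inequality therefore gives, under their actual joint law,
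$$cp\,EY^2\le I(e;G_l)+\log2.$$
Furthermore,
$$\|G_le\|^2\le\frac2p\|G_l\|_F^2+2C_2mp\,Y^2+2(\|G_l\|^2-C_2mp)_+ .$$
Take expectations, and apply (S6)–(S8) and $L\ge1$. ∎

**Step 5: from information to classification.** Condition on $(\mu_1,\mu_2,\zeta)$ in $\Omega_0$. This fixes $e$ and leaves the prior of $\Theta$ unchanged. Choose orthonormal vectors $w_1,\dots,w_{p-2}$ orthogonal to $e$ and $\mu_d$, and write
$$\Theta=\Theta_0+\sum_j\gamma_jQ_j,\qquad Q_j=w_je^\top+ew_j^\top,\quad \gamma_j=w_j^\top\Theta e.$$
By (S5), the Fisher information of $M$ for $\gamma_j$, averaged over $\Theta$, is $J_j=\sum_lE\{(w_j^\top G_le)^2\mid\mu_1,\mu_2,\zeta\}$. Thus,
$$\sum_jJ_j\le J:=\sum_lE(\|G_le\|^2\mid\mu_1,\mu_2,\zeta).$$

Let $\hat\gamma$ be any bounded function of $(M,\Theta_0)$. The prior density $\lambda$ of $\Theta$ is Lipschitz and compactly supported. Integration by parts in $\gamma_j$ gives
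$$E\big[(\hat\gamma_j-\gamma_j)\,\partial_{\gamma_j}\log\{P_\Theta(M)\lambda(\Theta)\}\big]=1.$$
By the Cauchy–Schwarz inequality and (S2), we obtain the van Trees bound $E(\hat\gamma_j-\gamma_j)^2\ge1/(Cp+J_j)$. Summing over $j$ and using convexity gives $E\|\hat\gamma-\gamma\|^2\ge cp^2/(p^2+J)$.

Take $\hat\gamma$ to minimize the excess risk of $\hat\psi$ over the compact set of values of $\gamma$ allowed by $\Theta_0$ and the support of the prior. Lemma 2 gives $c(e^\top\mu_d)^2\|\hat\gamma-\gamma\|^2\le2\mathcal E_\theta(\hat\psi)$. Hence,
$$E\{\mathcal E_\theta(\hat\psi)\mid\mu_1,\mu_2,\zeta\}\ge\frac{c(e^\top\mu_d)^2p^2}{p^2+J}. \tag{S9}$$

Lemma 3 gives $EJ\le Cn(L+p\sigma^2/R^2)$. By Markov's inequality, $\Omega_0\cap\{J\le6EJ\}$ has probability at least $1/6$. Therefore,
$$\sup_{\theta\in\mathcal G}E\,\mathcal E_\theta(\hat\psi)\ge E\{\mathcal E_\theta(\hat\psi);\Omega_0\}\ge\frac{c\sigma^2}{1+nL/p^2+n\sigma^2/(pR^2)}\ge\frac c\Lambda.$$

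To obtain the term $p/n$, fix $\mu_a=0$ and a unit vector $\mu_d=e$. Repeat Steps 3 and 5 without the variables $\zeta_i$, so that every $\Sigma_i$ equals $\Sigma$. Equations (S4)–(S6) and (S9) remain valid, and (S6) gives $J\le Cnp$. The resulting lower bound is $cp/n$. Taking the larger of the two bounds proves the theorem. ∎

### S3. Proof of Proposition 1

(i) Consider the balls of radius $\rho=4r\sqrt p$ about $x_l$ and $x_{l'}$. Let $U$ be uniform on the ball of that radius about zero. The intersection of the two balls consists of two caps, and its volume relative to one ball is $P(|U_1|\ge\|x_l-x_{l'}\|/2)$. The density of $U_1$ is at most $\sqrt p/\rho$, so this ratio is at least $3/4$.

The selected points coincide exactly when the earliest point in the union lies in the intersection. This has probability at least $(3/4)/(5/4)=3/5$. Hoeffding's inequality gives the first assertion.

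Given $\mathcal I_{ll'}$, the agreed points are independent and uniform on the intersection. This set is symmetric about $(x_l+x_{l'})/2$ and lies within distance $\rho$ of that point. For $|\mathcal I_{ll'}|\ge s/2$, it follows that
$$E(\|x_l-z_{ll'}\|^2\mid\mathcal I_{ll'})\le\frac{r^2}4+\frac{\rho^2}{|\mathcal I_{ll'}|}\le\frac{33r^2p}s.$$

(ii) Attach an independent uniform string of $6t$ bits to each Poisson point. Put $\rho=r\sqrt{p/t}$, and let $V$ be the volume of a ball of radius $\rho$. The hub chooses $z=z(x_1,\rho)$ and broadcasts its string. The time of this point exceeds $t/V$ with probability $e^{-t}$.

The vector $z-x_1$ is uniform on a ball. By the spherical cap bound, $(z-x_1)^\top(x_1-x_l)\le r\rho\sqrt{2t/p}$ except with probability $e^{-t}$. When this inequality holds,
$$\|z-x_l\|^2\le\rho^2(1+4t/p)\le5r^2p/t.$$
Machine $l$ lists the points with time at most $t/V$ that lie within distance $\rho(1+4t/p)^{1/2}$ of $x_l$. The expected length of the list is $t(1+4t/p)^{p/2}\le te^{2t}$. The probability that a listed point other than $z$ carries the broadcast string is at most $te^{2t}2^{-6t}\le e^{-t}$. A union bound over the machines completes the proof. ∎

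### S4. Proofs of Theorem 2 and Corollary 1

**Wishart facts.** If $W$ is Wishart with identity scale and $\nu>p+3$ degrees of freedom, then (von Rosen, 1988)
$$EW^{-1}=\frac I{\nu-p-1},\qquad EW^{-2}=\frac{(\nu-1)I}{(\nu-p)(\nu-p-1)(\nu-p-3)}.$$
Under (C1), it follows that $E\hat\Theta_l=\Theta$ and $E\|(\hat\Theta_l-\Theta)u\|^2\le C(p/m)\|u\|^2$ for fixed $u$.

The matrices $\hat\Theta_l$ are independent of one another, of all class means, and of the seed. Suppose that vectors $F_l$ and an event $\Omega$ depend only on the class means and the seed. Conditioning on these gives
$$E\Big(\Big\|\sum_l\hat\Theta_lF_l-\beta\Big\|^2;\Omega\Big)\le\frac{Cp}m\sum_lE(\|F_l\|^2;\Omega)+CE\Big(\Big\|\sum_lF_l-\mu_d\Big\|^2;\Omega\Big). \tag{S10}$$

The singular values of a $\nu$-by-$p$ standard normal matrix lie within $\sqrt p+t$ of $\sqrt\nu$ with probability at least $1-2e^{-t^2/2}$ (Wainwright, 2019, Theorem 6.1). Taking $t$ to be a small multiple of $\sqrt p$ shows that, with probability at least $1-2ke^{-cp}$,
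$$\max_l\|\hat\Theta_l-\Theta\|\le C\sqrt{p/m}. \tag{S11}$$

**Lemma 4.** *Assume (C1) and (C2), and let $s\le p$. In Algorithm 1, fix the data, the Poisson processes, and the rounding. Suppose that (S11) holds, $\|x_l-x_{l'}\|\le r$, and $|\mathcal I_{ll'}|\ge1+\log(2n+1)$. There is a random hash of $O(p)$ bits per vector, the same for all machines, from which the hub recovers $(N_{li}-N_{l'i})_{i\in\mathcal I_{ll'}}$ with probability at least $1-(p^2+1)e^{-p}$.*

*Proof.* Write $\mathcal I=\mathcal I_{ll'}$ and $d_i=N_{li}-N_{l'i}$. By (S11) and $\eta=\rho/\sqrt m$, each $d_i$ with $i\in\mathcal I$ lies within $C_3\sqrt p$ of $\Theta(x_l-x_{l'})/\eta$, for a constant $C_3$. The latter vector has norm at most $\kappa\sqrt m$.

Call a tuple of integer vectors indexed by $\mathcal I$ admissible if its members have norms at most $n$ and pairwise distances at most $2C_3\sqrt p$. The true tuple is admissible. By a volume comparison, a ball of radius $2C_3\sqrt p$ contains at most $K^p$ integer points, for a constant $K\ge1$.

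Choose a prime $q\in[(eK)^p,2(eK)^p]$, so that $q>2n$. From the seed, draw independent uniform vectors $b_i\in\mathbb F_q^p$. Machine $l$ sends $b_i^\top N_{li}\bmod q$. By subtraction, the hub obtains $b_i^\top d_i\bmod q$, and it searches for an admissible tuple with these values. An incorrect candidate for $d_i$ passes its check with probability $1/q$, independently over $i$.

If an incorrect tuple is correct at some index $j$, it contains an incorrect vector within $2C_3\sqrt p$ of $d_j$. The probability that any such vector passes its check is at most $s^2K^p/q\le p^2e^{-p}$. The probability that some tuple that is incorrect at every index passes is at most
$$(2n+1)^pK^{p|\mathcal I|}q^{-|\mathcal I|}\le e^{-p}.$$
Adding these bounds proves the lemma. ∎

**Proof of Theorem 2.** Apart from the hashes, each machine sends a bounded number of vectors, including its class means, rounded to $n^{-1}\mathbb Z^p$. By Markov's inequality, all these vectors have norms at most $(nR)^C$ outside an event of probability $O(1/n)$. They therefore cost at most $Cp\log p\le B/2$ bits per machine. Their rounding changes $\hat\beta$ and $\hat\mu_a$ by $O(\sqrt p/n)$, which is negligible.

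On an overflow or decoding failure, the parties use arbitrary defaults. Events of probability $O(1/n)$ add $O(1/n)$ to the risk. Since $E\|\hat\mu_a-\mu_a\|^2\le Cp/n$, Lemma 1 reduces the problem to estimating $\beta$. We give four methods.

*(a) Local comparisons.* If $h>0$, take $F_l=(h_l/h)(\hat\mu_1^{(l)}-\hat\mu_2^{(l)})$, with $F_l=0$ when $h_l=0$. Machine $l$ sends $\hat\Theta_lF_l$. We have
$$E\|F_l\|^2\le C\frac{h_l^2+ph_l}{h^2}\le\frac{Cmh_l}{h^2},\qquad E\Big\|\sum_lF_l-\mu_d\Big\|^2\le\frac{Cp}h.$$
By (S10), the risk is at most $Cp/h$.

*(b) The original origin.* Use (2.2) with every $z_{ll'}=0$. Condition (C1) gives $|a_l|\le C/k$, $E\|u_l\|^2\le C/k^2$, and $E\|x_l\|^2\le CR^2$. By (S10), the risk is at most $CpR^2/n$.

*(c) Sampled origins.* For a sufficiently large constant $r$, all $x_l$ lie within $r/2$ of $\mu_a$ with probability at least $1-ke^{-p}$.

If $T\ge B/p$, use Proposition 1(ii) with $t=\min(p,\lfloor T/6\rfloor)$. Set every origin equal to $z$, and let the machines send $\hat\Theta_lF_l$ in the second round. If $T<B/p$, use Algorithm 1 with $s=\min(p,\lfloor cB/p\rfloor)$, where $c$ is small enough that the hashes cost at most $B/2$ bits. The chosen value of $s$ or $t$ has order $\min(p,L)$. By (C2), it is at least $150\log n$.

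Let $\Omega$ be the event that the $x_l$ have pairwise distances at most $r$ and that the construction of the origins succeeds. For Algorithm 1, success means that $|\mathcal I_{ll'}|\ge s/2$ for every pair. For the broadcast, it means the conclusion of Proposition 1(ii). Proposition 1 and (2.2) give
$$P(\Omega^c)\le C/n,\qquad E(\|F_l\|^2;\Omega)\le\frac C{k^2}\Big(1+\frac pL\Big).$$
Thus, (S10) is at most $C(p/n)(1+p/L)$.

For Algorithm 1, we must also account for decoding and randomized rounding. By (S11), Lemma 4, and a union bound over the pairs, decoding fails on $\Omega$ with probability $O(1/n)$. Consider the estimator formed from the true differences $N_{li}-N_{l'i}$. On $\Omega$, it differs from (2.3) by $\sum_{l,i}w_{li}\xi_{li}$, where the weights satisfy $|w_{li}|\le C/(ks)$. Given the data and the Poisson processes, the weights are fixed, and the rounding errors $\xi_{li}$ are independent and centered, with $\|\xi_{li}\|^2\le p\eta^2$. The mean square of the difference is therefore at most
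$$\frac{Cp\eta^2}{ks}\le\frac{Cr^2p^2}{ns}.$$
Hence, method (c) has risk at most $C\{p/n+p^2/(nL)\}$.

Choosing the best of (a), (b), (c), and the trivial bound one proves the first assertion of the theorem.

*(d) A bounded number of machines.* Let constants now depend on $k_0$. If $h\le kp$, then $\Lambda\le C\Lambda_0$, and nothing remains to be proved. Otherwise, choose $l$ with $h_l\ge h/k\ge p$. By symmetry, assume that $h_l=n_{2l}$. Choose $l'$ with $n_{2l'}\ge c_0m$. If $l'=l$, then $h\ge cn$, and (a) suffices.

If $l'\ne l$, let $x$ and $x'$ be the rounded class 2 means on these two machines. They are within $r=C\sqrt{p/h_l}$ of each other with probability at least $1-e^{-p}$. Apply the origin construction in (c) to these two points, with this value of $r$, and call the resulting origin $z$. Set
$$F_l=(\hat\mu_1^{(l)}-x)+(x-z),\qquad F_{l'}=-(x'-z),$$
and set the other $F$'s to zero. Machine $l$ sends $\hat\Theta_l(\hat\mu_1^{(l)}-x)$, and the hub obtains $\hat\Theta_l(x-z)-\hat\Theta_{l'}(x'-z)$ as in (c).

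The sum $F_l+F_{l'}=\hat\mu_1^{(l)}-x'$ estimates $\mu_d$ with mean squared error $O(p/m)$. Also, $E\|\hat\mu_1^{(l)}-x\|^2\le C$. Proposition 1, (S10), and the same rounding calculation bound the risk by
$$C\Big\{\frac pm+\frac{r^2p^2}{m\min(p,L)}\Big\}\le C\Big(\frac pn+\frac{p^3}{hnL}\Big).$$
Since $\Lambda=\Lambda_0+hnL/p^3$, the best of the four methods gives the second assertion. ∎

**Proof of Corollary 1.** The excess risk lies in $[0,1]$, and $A_{cen}\ge1/2$. Hence, the relative efficiency tends to one in probability, uniformly over $\mathcal G$, exactly when the maximal expected excess risk tends to zero. Part (i) follows from the two theorems and $\Lambda_0\le\Lambda\le\Lambda_0^2$.

For part (ii), Theorem 2 covers bounded $k$. If $h=O(p)$ or $nL=O(p^2)$, then $\Lambda\asymp\Lambda_0$. If $h\asymp n$, both bounds have order $p/n$. Finally, $h=O(p)$ gives
$$\Lambda\asymp1+\frac np\Big(\frac Tp+\frac B{p^2}+\frac1{R^2}\Big),$$
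which yields (3.1). ∎
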